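# Certified tracking for Newton homotopies in a nearly optimal norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The paths of a Newton homotopy and the iterates of Newton's method do not depend on coordinates, but Smale's $\gamma$, which sets the certified stepsize, depends on a norm. We ask what is gained by using the best norm at every point. For polynomial systems, we prove that Hermitian norms come within a factor $1+\sqrt2$ of the best of all norms, whatever the degree and the number of variables. Although the Euclidean $\gamma$ is NP-hard to compute, a number of exact arithmetic operations polynomial in the dense input size suffices to find a Hermitian norm meeting a given target, whenever some norm beats that target by a factor $5/2$. The resulting procedure tracks a nonsingular path from an exact start point in at most $1+167\mathcal L_*$ steps, where $\mathcal L_*$ is the $\gamma$-length measured in the best norm at each point. Any tracker that certifies each step by the $\alpha$-test about a single point needs at least $\mathcal L_*/6$ steps, whichever norms it uses. For a family of pairs of quadrics, $\mathcal L_*$ is exponentially smaller than the $\gamma$-length in every fixed norm.

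## Introduction

Certified path trackers turn numerical continuation into proof. Those based on Smale's $\alpha$-theory, such as [3, 15], and those based on Krawczyk's operator, such as [14, 17], advance by steps on which an inequality between norms can be verified. The norm is normally fixed before the computation starts.

Given a polynomial system $f:\mathbb C^N\to\mathbb C^N$ and a point $x_1$, put $v=-f(x_1)$ and consider the Newton homotopy
$$H(x,t)=f(x)+t\cdot v. \tag{1}$$
Let $x(t)$ be the solution path with $x(1)=x_1$. Hauenstein and Liddell [15] bounded the number of steps of one of their trackers by $352\mathcal L$, where $\mathcal L=\int_0^1\gamma(f,x(t))\,\|\dot x(t)\|_2\,dt$ is the length of the path in the $\gamma$-metric.

Two features of this bound prompt the present paper. First, the procedures of [15] evaluate $\gamma$. This is NP-hard, and under the Exponential Time Hypothesis no polynomial-time algorithm approximates $\gamma$ within a constant factor (Remark 14). Computable substitutes [10, 16] lose factors that grow with $N$ or the degree. Second, the Euclidean norm is foreign to the problem. The path, the Euler predictor, and Newton's method commute with affine changes of coordinates, and $\alpha$-theory holds in every norm. So we ask:

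*How short does the path become if the best norm is used at each point, and can an efficient tracker attain that length?*

Optimizing over norms turns out to make the computation easier. Theorem 8 shows that Hermitian norms lose at most a factor $1+\sqrt2$, whereas approximation by John's ellipsoid gives only a factor depending on $N$. Theorem 11 shows that the procedure `FindNorm` meets any target that some norm beats by a factor $5/2$, using polynomially many exact operations regardless of conditioning. Theorem 12 is a version for Turing machines, competing against norms of bounded distortion. For fixed degree, Theorem 13 brings the factor arbitrarily close to one.

For nonsingular paths and exact arithmetic, Theorem 17 shows that `IntrinsicTracker` takes at most $1+167\mathcal L_*$ steps at a total cost of $1+\mathcal L_*$ times a polynomial in the dense input size. Here $\mathcal L_*\le\mathcal L$ is the optimized length. Theorem 18 shows that this number of steps is optimal up to a constant among $\alpha$-certificates, and among Krawczyk certificates with a fixed margin, whose center is constant on each step.

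Several earlier ideas are close to ours. Deuflhard and Heindl [12] made convergence theorems for Newton's method invariant under linear changes of the equations, but kept a norm on the variables. In convex optimization, the Hessian supplies a canonical local norm [18]. Interval methods adapt one radius per coordinate [8], and [23] chooses these radii jointly from a monotone polynomial inequality.

An infimum over norms also describes the joint spectral radius of a set of matrices [20]. See [11] for nonassociative algebras and [9, 19] for growth rates of bilinear maps. For finitely many matrices, the dimension-free use of ellipsoids, semidefinite lifting, and tensor powers are due to Ando and Shih [1] and to Blondel and Nesterov [5]. We carry these devices from matrix products to nested multilinear maps. The matrix equation that results resembles the one for the Gramians of Benner and Goyal [4].

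Section 1 sets up $\alpha$-theory in an arbitrary norm. Section 2 treats Hermitian norms and Section 3 computes them. Section 4 presents the tracker, Section 5 analyzes it, and Section 6 gives two examples.

## 1 Smale's α-theory in an arbitrary norm

Throughout, $f$ is a polynomial system of maximum degree $d\ge2$, with input size $n=N\binom{N+d}{d}$. A point $x$ is *regular* if $Df(x)$ is invertible. At such a point, put $N_f(x)=x-Df(x)^{-1}f(x)$ and
$$T_k=\frac{Df(x)^{-1}D^kf(x)}{k!},\qquad 2\le k\le d.$$
For a norm $\nu$ on $\mathbb C^N$, let $\|T_k\|_\nu$ be the least $c$ such that $\nu(T_k(z_1,\dots,z_k))\le c\,\nu(z_1)\cdots\nu(z_k)$ for all $z_1,\dots,z_k$. Define
$$\gamma_\nu(x)=\max_k\|T_k\|_\nu^{1/(k-1)},\qquad \alpha_\nu(f,x)=\gamma_\nu(x)\cdot\nu\big(Df(x)^{-1}f(x)\big).$$

**Definition 1** For a regular point $x$ and $w\in\mathbb C^N$, let
$$\Gamma(x,w)=\inf_\nu\ \gamma_\nu(x)\cdot\nu(w),\qquad \alpha_*(f,x)=\inf_\nu\ \alpha_\nu(f,x),$$
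where $\nu$ ranges over all norms. A norm is *admissible at $x$* if $\gamma_\nu(x)\le1$, that is, if its unit ball is closed under every $T_k$.

These quantities do not depend on the affine coordinates. Since $\gamma_{c\nu}=\gamma_\nu/c$, the number $\Gamma(x,w)$ is also the infimum of $\nu(w)$ over admissible norms.

Put $\psi(u)=1-4u+2u^2$. For $0\le a<3-2\sqrt2$, let
$$S(a)=\frac{1+a-\sqrt{1-6a+a^2}}{4}<1-\frac{\sqrt2}{2},\qquad\text{so that}\qquad S(a)=a+\sum_{k\ge2}S(a)^k.$$
The next two results are known and hold in every Banach space. The first is Smale's theorem [21] in the form of [22]. The second collects Lemma 2 and Propositions 1 and 3 of [7, Ch. 8].

**Theorem 2** *If $\alpha=\alpha_\nu(f,x)\le\alpha_0=(13-3\sqrt{17})/4$, then $f$ has a zero $\xi$, the associated solution, such that $\gamma_\nu(x)\,\nu(x-\xi)\le S(\alpha)$ and $\nu(N_f^k(x)-\xi)\le2^{1-2^k}\nu(x-\xi)$ for all $k$.*

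The associated solution is the limit of the Newton iterates, so it does not depend on which norm passed the test.

**Lemma 3** *Let $\nu$ be admissible at $x$ and let $\nu(y-x)\le u<1-\sqrt2/2$. Then $y$ is regular,*
$$\|Df(y)^{-1}Df(x)\|_\nu\le\frac{(1-u)^2}{\psi(u)},\qquad \gamma_\nu(y)\le\frac1{(1-u)\psi(u)}.$$
*If $f(x)=0$, then also $\nu(N_f(y)-x)\le u^2/\psi(u)$.*

By rescaling, for any norm with $\gamma_\nu(x)\,\nu(y-x)\le u<1-\sqrt2/2$,
$$\gamma_\nu(y)\,\nu\big(Df(y)^{-1}v\big)\le\frac{1-u}{\psi(u)^2}\,\gamma_\nu(x)\,\nu\big(Df(x)^{-1}v\big).\tag{2}$$

A *nonsingular path* is a continuous map $x:[0,1]\to\mathbb C^N$ with $H(x(t),t)=0$ and every $x(t)$ regular. It satisfies $\dot x=-Df(x)^{-1}v$.

**Lemma 4** *Let $\nu$ be admissible at $y$, and suppose that $\nu(Df(y)^{-1}H(y,\tau))\le a<3-2\sqrt2$ for all $\tau$ in an interval $I\subset[0,1]$. Then $H(\cdot,\tau)$ has exactly one zero $\xi(\tau)$ with $\nu(\xi(\tau)-y)\le S(a)$. If $\xi$ agrees with a nonsingular path at one point of $I$, it does so on all of $I$.*

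**Proof.** The zeros $y+z$ correspond to the fixed points of
$$z\mapsto-Df(y)^{-1}H(y,\tau)-\sum_kT_k(z,\dots,z).$$
This map preserves the ball of radius $S(a)$ and has Lipschitz constant at most $(1-S(a))^{-2}-1<1$ there. So $\xi(\tau)$ exists, is unique, and is continuous in $\tau$. The set on which it agrees with the path is closed, and it is open by the inverse function theorem. □

**Lemma 5** *Along a nonsingular path, write $\Gamma(t)=\Gamma(x(t),\dot x(t))$. Either $\Gamma\equiv0$, or $\Gamma$ is positive and $|1/\Gamma(t)-1/\Gamma(t')|\le7|t-t'|$.*

**Proof.** We may assume $v\ne0$. For a fixed norm, $g(t)=\gamma_\nu(x(t))\,\nu(\dot x(t))$ is positive and continuous. Since $(1-u)/\psi(u)^2=1+7u+O(u^2)$, inequality (2) gives
$$1/g(t+h)\ge1/g(t)-7|h|+o(h)$$
for every $t$ and both signs of $h$. Hence $1/g$ is $7$-Lipschitz. Now take the supremum over $\nu$. □

The two lengths that we compare are
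$$\mathcal L_\nu=\int_0^1\gamma_\nu(x(t))\,\nu(\dot x(t))\,dt\qquad\text{and}\qquad\mathcal L_*=\int_0^1\Gamma(t)\,dt\le\inf_\nu\mathcal L_\nu .$$

## 2 Hermitian norms

Fix a regular point $x$ and regard $T_k$ as an $N\times N^k$ matrix. Let $\preceq$ be the semidefinite order. Given $W\succeq0$, define maps on Hermitian matrices and a sequence of iterates by
$$\Psi(X)=\sum_{k=2}^dT_kX^{\otimes k}T_k^*,\qquad\Phi(X)=W+\Psi(X),\qquad P_0=0,\quad P_{j+1}=\Phi(P_j).$$
Tensor products of positive semidefinite matrices are positive semidefinite. So $\Psi$ is monotone on this cone, and the derivative $\Psi'(X)$ preserves the cone when $X\succeq0$. Expanding multilinearly, for $0\preceq X\preceq Y$, $Z\succeq0$, and $0\le\epsilon\le1$, we obtain
$$\Psi(Y)-\Psi(X)\preceq\Psi'(Y)(Y-X),\qquad\Psi'(X)X\preceq d\cdot\Psi(X),\tag{3}$$
$$\Psi(X+\epsilon Z)\preceq\Psi(X)+\epsilon\,\Psi'(X)Z+\epsilon^2\,\Psi(X+Z).\tag{4}$$
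A matrix $P\succ0$ defines the Hermitian norm $\|z\|_P=(z^*P^{-1}z)^{1/2}$. We write $\gamma_P$ and $\alpha_P$ for the corresponding constants.

**Lemma 6** *Suppose that $P\succ0$, $c\ge1$, and $\Phi(P)\preceq cP$. Then $\gamma_P(x)\le\sqrt c$, and $\|w\|_P\le\sqrt c$ whenever $ww^*\preceq W$.*

**Proof.** The inequality $\|z\|_P^2\le c$ is equivalent to $zz^*\preceq cP$. This gives the claim for $w$. If each $\|z_i\|_P\le1$ and $z=T_k(z_1,\dots,z_k)$, then
$$zz^*=T_k(z_1z_1^*\otimes\cdots\otimes z_kz_k^*)T_k^*\preceq T_kP^{\otimes k}T_k^*\preceq cP.\qquad\square$$

To produce such a matrix, we measure the iterates in a norm built from an arbitrary norm $\nu$. For Hermitian $X$, let
$$|X|_\nu=\inf\Big\{\sum_i|c_i|\,\nu(z_i)^2\ :\ X=\sum_ic_iz_iz_i^*,\ c_i\in\mathbb R\Big\}.$$
If $\ell$ is a row vector of dual norm at most one, then $|\ell X\ell^*|\le|X|_\nu$. Thus $|\cdot|_\nu$ is a norm. Choosing $\ell$ with $\ell z=\nu(z)$ shows that
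$$zz^*\preceq X\quad\Longrightarrow\quad\nu(z)^2\le|X|_\nu.\tag{5}$$
If $\nu$ is admissible, then expanding into matrices of rank one gives
$$|T_k(X_1\otimes\cdots\otimes X_k)T_k^*|_\nu\le|X_1|_\nu\cdots|X_k|_\nu.\tag{6}$$

**Lemma 7** *Suppose that $|W|_\nu\le a<3-2\sqrt2$ for some admissible $\nu$. Let $\mathcal B=\{X:|X|_\nu\le S(a)\}$ and $\theta=(1-S(a))^{-2}-1<1$.*

*(a) The map $\Phi$ sends $\mathcal B$ into itself, and $\Psi'(X)$ has operator norm at most $\theta$ for $X\in\mathcal B$. The iterates $P_j$ increase to the unique fixed point $P_\infty\in\mathcal B$.*

*(b) If $X\in\mathcal B$ and $X\succeq0$, then $Q-\Psi'(X)Q=I$ has a unique Hermitian solution $Q$. It satisfies $Q\succeq I$ and*
$$\Phi(X+\epsilon Q)\preceq\Phi(X)+\epsilon Q\qquad\text{for}\quad0<\epsilon\le\frac1{1+\operatorname{tr}\Psi(X+Q)}.$$

**Proof.** Let $X\in\mathcal B$. By (6), $|\Phi(X)|_\nu\le a+\sum_{k\ge2}S(a)^k=S(a)$, and the norm of $\Psi'(X)$ is at most $\sum_{k\ge2}kS(a)^{k-1}=\theta$. So $\Phi$ is a contraction of $\mathcal B$. The iterates increase because $\Phi$ is monotone and $P_0\preceq P_1$.

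For (b), the solution is $Q=\sum_{i\ge0}\Psi'(X)^iI\succeq I$. By (4),
$$\Phi(X+\epsilon Q)\preceq\Phi(X)+\epsilon(Q-I)+\epsilon^2\,\Psi(X+Q),$$
and the choice of $\epsilon$ gives $\epsilon\,\Psi(X+Q)\preceq I$. □

**Theorem 8** *For every regular point $x$ and every $w\in\mathbb C^N$,*
$$\Gamma(x,w)\le\inf_{P\succ0}\gamma_P(x)\cdot\|w\|_P\le(1+\sqrt2)\,\Gamma(x,w).$$

**Proof.** By homogeneity in $w$, it suffices to find $P$ with $\gamma_P(x)\|w\|_P\le1$ whenever $\Gamma(x,w)<\sqrt2-1$. In that case $W=ww^*$ satisfies $|W|_\nu<(\sqrt2-1)^2=3-2\sqrt2$ for some admissible $\nu$. Lemma 7(b) with $X=P_\infty$ gives $P=P_\infty+\epsilon Q\succ0$ with $\Phi(P)\preceq P$. Lemma 6 finishes the proof. □

**Remark 9** For $W=ww^*$, the matrix $P_\infty$ is the sum of $zz^*$ over all nested expressions $z$ such as $T_2(w,T_3(w,w,w))$. The number of expressions with $i$ occurrences of $w$ is at most the $i$th Taylor coefficient of $S$, which is $O((1+\sqrt2)^{2i})$. This is why the dimension does not appear. For $d=2$, the same proof with $S=a+S^2$ gives the factor $2$.

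## 3 Computing the norm

### 3.1 Exact arithmetic

The contraction in Lemma 7 takes place in an unknown norm, which may be extremely distorted. The next lemma bounds the number of iterations independently of that norm. Put
$$J=\lceil9N^2\ln(9d+9)\rceil+42.$$

**Lemma 10** *If $|W|_\nu\le1/6$ for some admissible $\nu$, then $P_\infty\preceq1.01\,P_J$.*

**Proof.** Here $S(1/6)=1/4$ and $\theta=7/9$. Let $\mathcal E=\Psi'(P_\infty)$. By (3) and induction,
$$P_\infty-P_j\preceq\mathcal E^jP_\infty\qquad\text{and}\qquad0\preceq\mathcal E^jP_\infty\preceq d^jP_\infty.\tag{7}$$
The operator $\mathcal E$ acts on a real space of dimension $s=N^2$, and its eigenvalues $\lambda_1,\dots,\lambda_s$ have modulus at most $7/9$. Let $r(z)=\sum_lr_lz^l$ be the remainder of $z^J$ modulo the characteristic polynomial of $\mathcal E$. It has real coefficients, and Newton's interpolation formula gives
$$r(z)=\sum_{i=0}^{s-1}h_{J-i}(\lambda_1,\dots,\lambda_{i+1})\,(z-\lambda_1)\cdots(z-\lambda_i).$$
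Here $h_{J-i}$ is the complete homogeneous symmetric polynomial, which has $\binom Ji$ terms. Therefore
$$\sum_l|r_l|\,d^l\le\sum_{i<s}\binom Ji\Big(\frac79\Big)^{J-i}(d+1)^i\le(9d+9)^s\Big(\frac79+\frac19\Big)^J\le e^{-42/9}<\frac1{101}.$$
By the Cayley–Hamilton theorem and (7), $P_\infty-P_J\preceq r(\mathcal E)P_\infty\preceq P_\infty/101$. □

**Procedure 1** `FindNorm`

**Input:** A system $f$, a regular point $x$, and vectors $w_1,\dots,w_r$ with $r\le2$.

**Output:** Either failure, or $P\succ0$ with $\gamma_P(x)\|w_i\|_P\le1$ for each $i$.

1. Set $W:=(1.01)^2\sum_iw_iw_i^*$ and compute $X:=P_J$.
2. Solve $Q-\Psi'(X)Q=I$. Fail unless the solution is unique and positive definite.
3. Set $P:=X+Q/(1+\operatorname{tr}\Psi(X+Q))$.
4. **if** $\Phi(P)\preceq1.01\,P$ **then return** $P$, **else** fail.

**Theorem 11** *The procedure* `FindNorm` *is correct and uses $n^{O(1)}$ exact arithmetic operations and comparisons. It does not fail if $\sum_i\nu(w_i)^2\le0.163$ for some admissible $\nu$. In particular, for a single vector $w$, it does not fail if $\Gamma(x,w)\le2/5$.*

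**Proof.** A returned matrix satisfies $\gamma_P(x)\|1.01\,w_i\|_P\le1.01$ by Lemma 6, which proves correctness. Under the hypothesis, $|W|_\nu\le1/6$. Lemmas 7 and 10 then show that Line 2 succeeds and that, with $P=P_J+\epsilon Q$ as in Line 3,
$$\Phi(P)\preceq\Phi(P_J)+\epsilon Q\preceq P_\infty+\epsilon Q\preceq1.01\,P.$$

For the cost, store $T_k$ as the $N$ forms $q_i(z)=T_k(z,\dots,z)_i$. The $(i,j)$ entry of $T_kX^{\otimes k}T_k^*$ is the Bombieri–Weyl inner product of $q_i(Xz)$ and $q_j(z)$. Thus $\Psi$ costs $n^{O(1)}$ operations, and differentiating this computation gives $\Psi'$. The rest is linear algebra in dimension at most $N^2$. □

Taking $w=\frac{32}5Df(x)^{-1}f(x)$ gives a test that certifies every regular point with $\alpha_*(f,x)\le1/16$. It returns a norm with $\alpha_P(f,x)\le5/32<\alpha_0$.

### 3.2 Bit complexity

**Theorem 12** *Let $f$, a regular point $x$, and $w$ be given over $\mathbb Q[i]$, and let $\kappa\ge1$ be an integer. There is an algorithm, running in time polynomial in the dense bit size of the input and in $\log\kappa$, that either fails or returns $P\succ0$ with $\gamma_P(x)\|w\|_P\le1$. It does not fail if $\gamma_\nu(x)\,\nu(w)\le2/5$ for some norm with $\|z\|_2\le\nu(z)\le\kappa\|z\|_2$ for all $z$.*

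**Proof.** We may assume $w\neq0$. Rescale such a norm so that $\nu(w)=2/5$, which makes it admissible. From $\kappa$ and $w$ we can compute an integer $K$ of polynomial length with $K^{-1}\|z\|_2\le\nu(z)\le K\|z\|_2$. Then
$$K^{-2}\|X\|_2\le|X|_\nu\le NK^2\|X\|_2.$$
Take $\epsilon=1/(200NK^2)$ and $W=ww^*+\epsilon I$, so that $|W|_\nu\le0.165$.

Iterate $\Phi$ from $0$, rounding each iterate to a Hermitian matrix with error at most $\zeta\le1/600$ in $|\cdot|_\nu$. Since $0.165+1/12+1/600=1/4$, the iterates stay in the ball of radius $1/4$. There $\Phi$ contracts by the factor $7/9$, so the $j$th iterate is within $(7/9)^j+5\zeta$ of $P_\infty$. With $O(\log NK)$ iterations and digits, we reach $X$ with $|X-P_\infty|_\nu\le\epsilon/(3K^2)$.

Both $X-P_\infty$ and $\Psi(X)-\Psi(P_\infty)$ then have spectral norm at most $\epsilon/3$. Since $P_\infty\succeq\epsilon I$ and $ww^*+\Psi(P_\infty)=P_\infty-\epsilon I$, we get
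$$X\succ0\qquad\text{and}\qquad ww^*+\Psi(X)\preceq X.$$
The algorithm performs these iterations, fails if an entry ever exceeds $K^2$ in modulus, and checks the last two inequalities exactly. Lemma 6 gives correctness. □

In particular, every regular rational point whose Euclidean $\alpha$ is at most $1/16$ can be certified in polynomial time.

### 3.3 Better approximations

**Theorem 13** *Fix $d$. For every integer $p\ge1$, using $(2N)^{O(p)}$ exact operations, one can establish either that $\Gamma(x,w)\le1$ or that $\Gamma(x,w)>(2/5)^{1/p}$.*

**Proof.** The maps $T_k^{\otimes p}$ are symmetric and $k$-linear on $(\mathbb C^N)^{\otimes p}$. Consider the system $z+\sum_kT_k^{\otimes p}(z,\dots,z)$, and let $\Gamma_p$ be its value of $\Gamma$ at the origin for the vector $w^{\otimes p}$. By Theorem 11, it suffices to prove that $\Gamma_p=\Gamma(x,w)^p$.

The projective tensor power of an admissible norm is admissible, so $\Gamma_p\le\Gamma(x,w)^p$. Conversely, let $\mu$ be admissible for the tensor power. The set $\{z:\mu(z^{\otimes p})\le1\}$ is a compact balanced neighborhood of $0$ that is closed under each $T_k$. By multilinearity, so is its convex hull. This hull is the unit ball of an admissible norm $\nu$ with $\nu(w)\le\mu(w^{\otimes p})^{1/p}$. □

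**Remark 14** The Euclidean $\gamma$ behaves differently. For a matrix $A$, consider the system with components $y_j$ and $z_i+(Ay)_i^2$. By the Cauchy–Schwarz inequality, its Euclidean $\gamma$ at the origin is $\|A\|_{2\to4}^2$. This norm is NP-hard to compute, and under the Exponential Time Hypothesis it has no constant-factor approximation in polynomial time [2, §2.2.2].

On the other hand, some gap is necessary in Theorem 13, by a reduction in the style of [9, 19]. Given rational square matrices $M_1,M_2$, consider
$$f(y_1,y_2,z)=(y_1,\ y_2+y_1^2,\ z+2y_1M_1z+2y_2M_2z)$$
at the origin, and let $e_1$ be the first coordinate vector. Let $\lambda>1$. An admissible norm with $\nu(e_1)\le\lambda$ gives both matrices norm at most $\lambda^2$. Conversely, if both have norm at most $\lambda$ for a norm $\mu$, then $\lambda|y_1|+\lambda^2|y_2|+\mu(z)$ is admissible. By [20], $\Gamma(0,e_1)\le1$ exactly when the joint spectral radius of $M_1,M_2$ is at most one. That question is undecidable [6].

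## 4 Intrinsic tracking

**Definition 15** A regular point $y$ and a norm $\nu$ *certify* an interval $I$ of a nonsingular path if, for every $\tau\in I$, we have $\alpha_\nu(H(\cdot,\tau),y)\le\alpha_0$ with associated solution $x(\tau)$.

The steps of `NewtonTracker` in [15] are of this kind, with the Euclidean norm. When the norm varies, a point that is close to the path in one norm may be far from it in the next. The following lemma bounds this loss in terms of $N$ and $d$ alone.

**Lemma 16** *Let $\Gamma(x,w)\le2/5$ and $\delta>0$. Suppose that $\nu(z)\le\delta$ for every admissible $\nu$ with $\nu(w)\le1$. Then $\nu'(z)\le4^{d^J}\delta$ for every admissible $\nu'$ with $\nu'(w)\le7$.*

**Proof.** Take $W=ww^*$. For all small $\epsilon>0$, Lemmas 6 and 7 show that $P_\infty+\epsilon Q$ defines an admissible norm in which $w$ has length at most one. Hence $zz^*\preceq\delta^2(P_\infty+\epsilon Q)$. Letting $\epsilon\to0$ and using Lemma 10 gives $zz^*\preceq2\delta^2P_J$.

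Put $p_j=\max\{49,|P_j|_{\nu'}\}$. Then $p_1=49$, and (6) gives $p_{j+1}\le2p_j^d$. So $2p_{j+1}\le(2p_j)^d$, and therefore $2p_J\le98^{d^{J-1}}\le16^{d^J}$. Now apply (5). □

This suggests correcting each step with
$$m=\lceil J\log_2d\rceil+2=O(N^2\log^2d)$$
Newton iterations. As observed in [15, §4.1], the first of these is the Euler prediction.

**Procedure 2** `IntrinsicTracker`

**Input:** A system $f$ and a point $x_1$ such that (1), with $v=-f(x_1)$, has a nonsingular path starting at $x_1$.

**Output:** A point whose Newton iterates converge quadratically to $x(0)$.

1. Initialize $y:=x_1$, $t:=1$, and $h:=1$.
2. **while** $t>0$ **do**
3. &emsp;Set $h:=\min\{h,t\}$, $b:=Df(y)^{-1}H(y,t)$, and $w:=Df(y)^{-1}v$.
4. &emsp;**if** `FindNorm` succeeds at $y$ for the vectors $32hw$ and $1000b$ **then**
5. &emsp;&emsp;Update $t:=t-h$, then $y:=N^m_{H(\cdot,t)}(y)$ and $h:=2h$.
6. &emsp;**else** set $h:=h/2$.
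7. **return** $y$.

We call each execution of Line 4 a *trial*, and each successful trial a *step*.

## 5 Complexity analysis for intrinsic tracking

**Theorem 17** *For a nonsingular path,* `IntrinsicTracker` *terminates after at most $1+167\mathcal L_*$ steps. In each step, $y$ and the computed norm certify $[t-h,t]$. The total number of exact arithmetic operations and comparisons is at most $(1+\mathcal L_*)\,n^{O(1)}$.*

**Proof.** Suppose that a trial succeeds with matrix $P$. Since $Df(y)^{-1}H(y,\tau)=b-(t-\tau)w$, we have
$$\alpha_P(H(\cdot,\tau),y)\le\tfrac1{32}+\tfrac1{1000}<\alpha_0\qquad\text{for }\tau\in[t-h,t].$$
By Theorem 2 and Lemma 4, this certifies $[t-h,t]$ provided that the associated solution at $\tau=t$ is $x(t)$.

If $\Gamma\equiv0$, the first trial has $b=0$ and succeeds by Theorem 11, and we are done. Otherwise $\Gamma$ is positive by Lemma 5. We maintain the invariant
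$$\nu(y-x(t))\le10^{-6}\quad\text{for every }\nu\text{ admissible at }x(t)\text{ with }\nu(\dot x(t))\le20\,\Gamma(t).\tag{8}$$
It holds initially because $y=x(1)$. By Lemma 3, it implies that $y$ is regular and that its Newton iterates converge to $x(t)$. So all steps are certified as long as (8) holds.

*A step preserves the invariant.* At $\tau=t$, Theorem 2 gives $\gamma_P(y)\|x(t)-y\|_P\le S(10^{-3})<0.0011$. By (2),
$$h\,\Gamma(t)\le1.01/32<1/31.\tag{9}$$
Put $t'=t-h$. Lemma 5 gives
$$h\,\Gamma(t')\le\tfrac1{24}\qquad\text{and}\qquad\tfrac{31}{38}\,\Gamma(t)\le\Gamma(t')\le\tfrac{31}{24}\,\Gamma(t).\tag{10}$$

Let $\nu$ be any norm admissible at $x(t')$ with $\nu(\dot x(t'))\le3\Gamma(t')$. Lemma 4, centered at $x(t')$ with $a=1/8$, gives
$$\nu(x(t)-x(t'))\le S(1/8)<0.153.$$
Lemma 3 then gives $\gamma_\nu(x(t))\le3$ and $\nu(\dot x(t))\le\frac53\nu(\dot x(t'))$. Thus $3\nu$ is admissible at $x(t)$, and
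$$3\nu(\dot x(t))\le15\,\Gamma(t')\le20\,\Gamma(t).$$
So (8) applies to $3\nu$, and we conclude that $\nu(y-x(t'))\le0.16$.

Since $\psi(0.16)>2/5$, each Newton iteration at $t'$ replaces the error $u$ by at most $\frac52u^2$. The corrected point $y'$ therefore satisfies $\nu(y'-x(t'))\le2^{-2^m}$ for every such $\nu$. Now apply Lemma 16 at $x(t')$ to the vector $\dot x(t')/(3\Gamma(t'))$, whose value of $\Gamma$ is $1/3$. For every $\nu'$ admissible at $x(t')$ with $\nu'(\dot x(t'))\le20\,\Gamma(t')$, it gives
$$\nu'(y'-x(t'))\le4^{d^J}2^{-2^m}\le4^{-d^J}<10^{-6}.$$
This is (8) at $t'$.

*Every trial with $h\,\Gamma(t)\le1/80$ succeeds.* Choose $\nu$ admissible at $x(t)$ with $\nu(\dot x(t))\le1.001\,\Gamma(t)$, and let $u=10^{-6}$. By (8) and Lemma 3, the norm $\mu=\nu/((1-u)\psi(u))$ is admissible at $y$ and satisfies $\mu(w)\le1.002\,\Gamma(t)$. Since $b=y-N_{H(\cdot,t)}(y)$, the same lemma gives $\mu(b)\le2\cdot10^{-6}$. Hence
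$$\mu(32hw)^2+\mu(1000b)^2\le0.4008^2+0.002^2<0.163,$$
and Theorem 11 applies.

*Counting steps and trials.* We claim that every trial has $h=t$ or $h\,\Gamma(t)\ge1/160$. The first trial has $h=t$. A failure requires $h\,\Gamma(t)>1/80$, so the claim persists after halving. It persists after a step because $2\Gamma(t')\ge\Gamma(t)$ by (10).

By Lemma 5, every step except possibly the last therefore contributes at least
$$\frac{h}{1/\Gamma(t)+7h}\ge\frac1{167}$$
to $\mathcal L_*$. So the number $A$ of steps is at most $1+167\mathcal L_*$.

Let $G=\max_t\Gamma(t)$. At the $F$th failure, $1/(80G)<h\le2^{A-F+1}$. Lemma 5 also gives $\mathcal L_*\ge\frac17\ln(1+7G/2)$. Thus there are $O(1+\mathcal L_*)$ failures. Each trial, with its corrections, costs $n^{O(1)}$ operations. □

For the converse we also allow Krawczyk certificates in any norm. Say that $I$ is *Krawczyk-certified with constant $\rho<1$* if there are a point $y$, a norm $\nu$, and a matrix $Y$ such that, for all $\tau\in I$, we have $\nu(x(\tau)-y)\le1$ and
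$$\nu(YH(y,\tau))+\sup_{\nu(z)\le1}\|\mathrm{Id}-YDf(y+z)\|_\nu\le\rho.\tag{11}$$

**Theorem 18** *Every cover of $[0,1]$ by certified intervals of a nonsingular path has at least $\mathcal L_*/6$ members. It has at least $\mathcal L_\nu/6$ members if all of them use the same norm $\nu$. For intervals that are Krawczyk-certified with constant $\rho$, the same bounds hold after multiplication by $(1-\rho)^3$.*

**Proof.** Let $I$ have length $h$, and put $g(\tau)=\gamma_\nu(x(\tau))\,\nu(\dot x(\tau))\ge\Gamma(\tau)$ for the norm used on $I$. It suffices to bound $h\,g(\tau)$ on $I$ by $6$ in the first case and by $6(1-\rho)^{-3}$ in the second.

If $y$ and $\nu$ certify $I$, the triangle inequality at the endpoints gives $h\,\gamma_\nu(y)\,\nu(Df(y)^{-1}v)\le2\alpha_0$. By Theorem 2, inequality (2) applies with $u=S(\alpha_0)=(5-\sqrt{17})/4$. For this value, $(1-u)/\psi(u)^2<16.3$. So $h\,g(\tau)\le32.6\,\alpha_0<6$.

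Now assume (11). The vector $x(\tau)-y$ is fixed by $z\mapsto z-YH(y+z,\tau)$, so $\nu(x(\tau)-y)\le\rho$. Hence $\|\mathrm{Id}-YDf\|_\nu\le1$ on the ball of radius $1-\rho$ about $x(\tau)$. Cauchy's estimate, together with the polarization bound $j^j/j!\le e^j$ for $j=k-1$, gives
$$\Big\|\frac{YD^kf(x(\tau))}{k!}\Big\|_\nu\le\Big(\frac e{1-\rho}\Big)^{k-1}.$$
Also $\|(YDf(x(\tau)))^{-1}\|_\nu\le1/(1-\rho)$ and $h\,\nu(Yv)\le2$. Therefore
$$\gamma_\nu(x(\tau))\le\frac e{(1-\rho)^2}\qquad\text{and}\qquad h\,\nu(\dot x(\tau))\le\frac2{1-\rho},$$
and $2e<6$. □

**Remark 19** Theorem 18 does not cover certificates whose center moves during a step, such as the higher-order ones of [14]. Theorem 17 counts exact operations, as in [15]. We do not claim a bit complexity bound for the tracker, since $m$ exact Newton iterations can produce very long numbers.

## 6 Performance

The following comparisons are proved bounds. We have not implemented the procedures.

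### 6.1 A pair of quadrics

In [15, §5.1], the $\gamma$-length of a univariate path grows logarithmically as its endpoint nears a double root. Near a triple root in two variables, logarithmic growth can require a varying norm.

**Proposition 20** *Let $f(z_1,z_2)=(z_1z_2-\epsilon,\ z_2-z_1^2)$ with $0<\epsilon\le4^{-9}$, and start at $(1,1)$. Then the Euclidean length $\mathcal L$, the length $\mathcal L_\nu$ in any fixed norm, and $\mathcal L_*$ satisfy*
$$\mathcal L\ge\frac{\epsilon^{-1/3}-1}6,\qquad\mathcal L_\nu\ge\frac{\epsilon^{-2/9}}{24},\qquad\mathcal L_*\le\frac7{18}\ln\frac1\epsilon.$$

**Proof.** The path is $(s,s^2)$ for $\delta\le s\le1$, where $\delta=\epsilon^{1/3}$. Its tangent with respect to $s$ is $p=e_1+2se_2$. Direct computation gives
$$T_2(p,p)=\frac ps-e_2,\qquad T_2(p,e_2)=\frac p{6s^2},\qquad T_2(e_2,e_2)=0,\qquad T_2(e_1,e_1)=\frac{e_1}{3s}-\frac{e_2}3.$$
The first three identities show that the norm
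$$ap+be_2\mapsto\frac{7|a|}{6s}+\frac{|b|}{6s^2}$$
is admissible. So $\mathcal L_*\le\int_\delta^17\,ds/(6s)$, which is the last bound.

Now fix $\nu$, scaled so that $\nu(e_2)=1$, and let $r=\nu(e_1)$. The second identity gives $\gamma_\nu\ge1/(6s^2)$. In the Euclidean norm $\|p\|_2\ge1$, which yields the first bound. For general $\nu$ there are two cases.

If $r\ge\delta^{1/3}$, then $\nu(p)\ge r/2$ for $\delta\le s\le2\delta$. Hence $\mathcal L_\nu\ge r/(24\delta)\ge\delta^{-2/3}/24$.

If $r<\delta^{1/3}\le1/4$, consider $1/2\le s\le1$. There $\nu(p)\ge3/4$, and the fourth identity gives $\gamma_\nu\ge1/(6r^2)$. Hence $\mathcal L_\nu\ge1/(16r^2)\ge\delta^{-2/3}/16$. □

For $\epsilon=10^{-30}$, Theorem 17 shows that `IntrinsicTracker` takes fewer than $4500$ steps. By Theorem 18, `NewtonTracker` takes more than $2\cdot10^8$.

### 6.2 Random polynomial systems

There is also a gain at the start point of the random experiment in [15, §5.2]. The following statement concerns that point only.

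**Proposition 21** *Let $f$ be a quadratic system in $N\ge2$ variables with independent standard complex Gaussian coefficients, and let $w=Df(0)^{-1}f(0)$. For each $\eta>0$ there are constants $c,C>0$, independent of $N$, such that with probability at least $1-\eta$,*
$$\Gamma(0,w)\le CN\log^2N\qquad\text{and}\qquad\gamma(f,0)\,\|w\|_2\ge cN^{3/2}.$$

**Proof.** Write $A=Df(0)=U\Sigma V^*$, with singular values $\sigma_1\le\dots\le\sigma_N$, and put $B=D^2f/2$ and $\Lambda=\sum_i1/\sigma_i$. For unit vectors $u,z,z'$, the Gaussian variable $u^*B(z,z')$ has variance between $1/4$ and $1$.

Take $\nu(z)=\|\Sigma^{1/2}V^*z\|_2$. Given $A$, the mean of $\nu(w)^2$ is $\Lambda$. The squared Frobenius norm of $T_2$ in a $\nu$-orthonormal basis has conditional mean at most $\Lambda^3$. So $\Gamma(0,w)=O(\Lambda^2)$ with the required probability.

To bound $\Lambda$, delete $j\le N/2$ columns of $A$ to get $A'$. Interlacing and the inverse Wishart mean give
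$$j\,\mathbb E\,\sigma_{2j}^{-2}\le\mathbb E\operatorname{tr}(A'^*A')^{-1}=\frac{N-j}j.$$
Also $\Pr(\sigma_1\ge s)=e^{-Ns^2}$ by [13]. Hence $\mathbb E\Lambda=O(\sqrt N\log N)$, and Markov's inequality gives the first bound.

For the second, let $u_1,v_1$ be the singular vectors for $\sigma_1$. Then
$$\gamma(f,0)\,\|w\|_2\ge\sigma_1^{-2}\,\|u_1^*B(v_1,\cdot)\|_2\,|u_1^*f(0)|.$$
With the required probability, these three factors are at least constant multiples of $N$, $\sqrt N$, and $1$. □
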